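# The Critical Depth of Back Propagation for Local On-Line Identification of Detectable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many time steps an on-line scheme must back propagate in order to identify a recurrent model. The plant is assumed to belong to the model class, to be detectable along its trajectory, and to be persistently excited. It need not be stable or observable. A critical depth $d^*$ is defined from its linearization. If $d^*$ is finite, a filtered scheme of depth $d^*$ converges locally and exponentially for small constant step sizes, and tolerates small noise and weight drift. Below $d^*$, no rule whose stable linear error filter is independent of the regressor can guarantee, at every mean-square excitation level, a rate proportional to the step size. If the plant is uniformly observable in $n$ steps, $n$ being its order, then $d^*\le n$, with equality when the output is scalar and all state equations are learned. For a network in feedback with a single-input single-output minimum phase linear block, $d^*$ is the relative degree of the block, whatever its order.**

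## I. Introduction

AN on-line learning scheme for a recurrent model must decide how far into the past to assign an observed error. Back propagation over the whole past is impractical, so the backward run is usually truncated [2]. Srinivasan, Prasad and Rao [1] proposed combining a finite run with a filter for the states. Their convergence theorem [1, Theorem 2 and Proposition 9] states that $n$ steps suffice for an observable plant of order $n$, if the data are informative and the linearization remains valid. It provides no rate and does not say whether $n$ steps are needed. This paper replaces $n$ by a depth that is both sufficient and, in a sense made precise below, necessary.

Later analyses of truncation rely mostly on fading memory. Massé and Ollivier [3] prove local convergence around a stable trajectory when the truncation length grows with time. Aicher, Foti and Fox [4] and Schiller and Müller [5] bound the truncation error under geometric decay, so that the depth grows with the accuracy demanded. Forward sensitivities avoid truncation [6]–[8], at the price of one sensitivity vector for each weight. Moving horizon methods [9], [10] solve an optimization problem on each window. To our knowledge, none of this work identifies the least depth that permits convergence.

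The closest precedent for such a threshold comes from the equalization of linear time-invariant channels. Erdogan, Hassibi and Kailath [11], [12] showed that a causal equalizer of a non-minimum phase channel cannot improve on the trivial $H^\infty$ bound, and related the delay needed for improvement to the number of non-minimum phase zeros. In identification, the channel runs from the output of the network to the output of the plant. It varies along the trajectory, must be estimated on-line, and may have a kernel. We obtain the threshold for learning in this setting.

Several tools are borrowed. The filter is a fixed-lag $H^\infty$ smoother of the indefinite quadratic type [13], and the form of our criterion was suggested by Arveson's distance formula [14]. A filtered error is paired with a delayed regressor as in adjoint LMS [15]. The passage from a dissipation inequality to convergence follows the passivity and averaging method [16]. Our results are local and, unlike those of [3], require that the model can reproduce the plant up to small disturbances.

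Section II describes the model and defines the critical depth. Section III presents the scheme and proves its convergence. Section IV establishes the converse, and Section V calculates the critical depth for several classes of plants.

## II. Models and Informative Data

We write $|\cdot|$ for Euclidean and induced norms, and $\|\cdot\|$ for the $\ell^2$ norm of a sequence or the norm of an operator on $\ell^2$. Subscripts, as in $y_{\le t}$ or $y_{\mathcal I}$, denote restriction in time. The constants $c>0$ and $\rho\in(0,1)$ may change from line to line.

### A. The Interconnected Recurrent Model

A network $\varphi(x,u,W)$ is connected to known blocks $f$ and $g$:
$$\bar f(x,u,W)=f(x,u,\varphi(x,u,W)),\qquad \bar g(x,u,W)=g(x,u,\varphi(x,u,W)).$$
The plant has state $x_p(k)\in\mathbb R^n$, weights $W^*(k)$ and disturbances $w,\nu$:
$$
\begin{aligned}
x_p(k+1)&=\bar f(x_p(k),u(k),W^*(k))+w(k),\\
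y_p(k)&=\bar g(x_p(k),u(k),W^*(k))+\nu(k).
\end{aligned}\tag{1}
$$
The recurrent state model of [1] is the case in which $f$ and $g$ simply select components of $\varphi$.

Let $A=\partial\bar f/\partial x$, $C=\partial\bar g/\partial x$ and $\Phi=\partial\varphi/\partial W$. Let $B$ and $D$ be the Jacobians of $f$ and $g$ in their third argument. An argument $k$ denotes evaluation along the plant trajectory and is often omitted. We call $\Phi(k)$ the *regressor*, and set it to zero for $k<0$. We assume the following.

**(A1)** On balls of a fixed radius about $(x_p(k),W^*(k))$, with $u=u(k)$, these five Jacobians are bounded and Lipschitz in $(x,W)$, uniformly in $k$.

**(A2)** There is a bounded sequence $L(k)$ such that $A(k)-L(k)C(k)$ is uniformly exponentially stable.

Condition (A2) is uniform detectability. Uniform observability implies it [17], and so does exponential stability. The gain $L$ is used only in the analysis. We write $c_0$ for constants that depend only on the bounds on $A,B,C,D,L$ and the decay in (A2).

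### B. The Error Path

An error $v$ at the output of the network produces the prediction error $y=Gv$, where
$$x(k+1)=Ax(k)+Bv(k)-Ly(k),\quad y(k)=Cx(k)+Dv(k),\quad x(0)=0.\tag{2}$$
The operator $G$ is causal, and its kernel decays exponentially by (A2). Put $\Psi=G\Phi$, column by column. A bounded regressor is called *$\alpha$-informative*, for $\alpha>0$, if there is an $M$ such that, for all $s\ge0$,
$$\frac1M\sum_{k=s}^{s+M-1}\Phi^T\Phi\le I,\qquad \frac1M\sum_{k=s}^{s+M-1}\Psi^T\Psi\ge\alpha I.\tag{3}$$
The first inequality only fixes the scale of the weights. The second is the usual persistent excitation condition. It takes the place of the informative data sets of [1].

### C. The Critical Depth

Let $\mathcal T_d(\eta,\delta)$ be the set of times $t\ge0$ for which some $v$ supported in $[0,t]$ satisfies
$$\|v\|=1,\qquad \|(Gv)_{\le t+d}\|\le\delta,\qquad \|Gv\|\ge\eta.\tag{4}$$
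At such a time, an error that has already been committed can stay almost invisible for $d$ more steps and appear afterwards. The density of a set of times is
$$\operatorname{dens}\mathcal T=\lim_{T\to\infty}\frac1T\max_s\#\big(\mathcal T\cap[s,s+T)\big).$$
By subadditivity, this limit exists and equals the infimum over $T$.

*Definition:* The *critical depth* $d^*$ is the least integer $d\ge0$ with the following property: for every $\eta>0$ there is a $\delta>0$ such that $\operatorname{dens}\mathcal T_d(\eta,\delta)=0$. If there is no such $d$, then $d^*=\infty$.

The sets $\mathcal T_d$ shrink as $d$ grows, so the property holds for all $d\ge d^*$. It does not depend on $L$. Indeed, for another stabilizing gain $L'$ the output is $y'=y+C\zeta$, where $\zeta(k+1)=(A-L'C)\zeta+(L-L')y$. The map $y\mapsto y'$ is thus bounded and causal, and by symmetry so is its inverse.

## III. Parameter Update with Finite Depth

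Fix a depth $d$ and a number $R\ge1$. We use augmented vectors $\xi=(x,v_0,\dots,v_d)$, where each $v_i$ has the dimension of $\varphi$. Define
$$
\begin{gathered}
\mathcal A\xi=(Ax+Bv_0,\,0,\,v_0,\dots,v_{d-1}),\qquad \mathcal C\xi=Cx+Dv_0,\\
E\xi=v_d,\qquad Jv=(0,v,0,\dots,0),\\
Q=\operatorname{diag}\Big(\tfrac IR,\tfrac I{1+R},0,\dots,0\Big),\qquad
P(0)=\operatorname{diag}\Big(\tfrac IR,\tfrac I{1+R},\dots,\tfrac I{1+R}\Big).
\end{gathered}
$$
The filter gain $K$ is generated by
$$
\begin{gathered}
S=\mathcal CP\mathcal C^T+I/R,\qquad K=P\mathcal C^TS^{-1},\\
P(k+1)=\mathcal A\big[P^{-1}+R\,\mathcal C^T\mathcal C-R\,E^TE\big]^{-1}\mathcal A^T+Q.
\end{gathered}\tag{5}
$$

*Scheme—Fixed-Depth Back Propagation with Filtering:* The scheme stores $\hat x$, $W$ and registers $r_0,\dots,r_d$. The registers start at zero, and $r_0$ is always zero. Let $\hat K(k)$ be obtained by running (5) with the Jacobians $\hat A,\hat B,\hat C,\hat D$ evaluated at $(\hat x(k),u(k),W(k))$. At time $k$, compute
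$$
\begin{aligned}
e(k)&=y_p(k)-\bar g(\hat x(k),u(k),W(k)),\\
(\Delta_x,\Delta_0,\dots,\Delta_d)&=\hat K(k)e(k),\\
\hat x(k+1)&=\bar f(\hat x(k),u(k),W(k))+\hat A\Delta_x+\hat B\Delta_0,\\
r_{i+1}(k+1)&=r_i(k)+\Delta_i\qquad(0\le i<d),\\
\lambda(k)&=R\,(r_d(k)+\Delta_d),\\
W(k+1)&=W(k)+\mu\,\Phi\big(\hat x(k-d),u(k-d),W(k)\big)^T\lambda(k).
\end{aligned}\tag{6}
$$
The weights are held fixed for $k<d$. Put $\tilde x=x_p-\hat x$, $\tilde W=W^*-W$ and
$$\sigma=\sup_k\big(|w(k)|+|\nu(k)|+\mu^{-1}|W^*(k+1)-W^*(k)|\big).$$

*Theorem 1: Let (A1) and (A2) hold, and let $d^*\le d<\infty$. For every $\alpha>0$ there is an $R_0$, independent of the regressor, with the following property. If the regressor is $\alpha$-informative and $R\ge R_0$, there are $c,\mu_0,\varrho_0>0$ such that*
$$|\tilde x(k)|+|\tilde W(k)|\le c\,e^{-\mu k}\big(|\tilde x(0)|+|\tilde W(0)|\big)+c\,\sigma\qquad(k\ge0)\tag{7}$$
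*whenever $0<\mu\le\mu_0$ and $|\tilde x(0)|+|\tilde W(0)|+\sigma\le\varrho_0$.*

*If $R_0$ is allowed to depend also on $\sup_k|\Phi(k)|$, then $d\ge d^*$ can be weakened to*
$$\lim_{\delta\to0}\operatorname{dens}\mathcal T_d(\eta,\delta)=0\quad\text{for every }\eta>0.\tag{8}$$
□

*Discussion on Theorem 1:* The register $r_i$ collects the corrections assigned to the network output $i$ steps ago. After $d$ steps the total is back propagated once through the static network, so no weight sensitivities are stored. The term $-RE^TE$ distinguishes (5) from a Kalman smoother. It makes the filter treat a network error as highly uncertain once that error has left the window. This keeps the late effects of old errors from being charged to recent ones.

*Remark 1:* Validity of the linearization is a conclusion here, on a neighborhood that does not shrink with $\mu$. The constants $c,\mu_0,\varrho_0$ depend only on the bounds in (A1) and (A2), on $d$ and $R$, and on the length $T_0$ in Lemma 1 below.

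For the proof, run (5) with the Jacobians of the plant and put $F=\mathcal A(I-K\mathcal C)$. With $z=(\tilde x,-r_0,\dots,-r_d)$ and $v=\Phi\tilde W$, the linear part of the filter in (6) is
$$e=\mathcal Cz+Dv,\quad z(k+1)=\mathcal A(z-Ke)+(Bv,0,\dots,0),\quad \lambda=-RE(z-Ke).\tag{9}$$
In the variable $\xi(k)=z(k)+(0,v(k),\dots,v(k-d))$, this becomes
$$e=\mathcal C\xi,\quad \xi(k+1)=F\xi(k)+Jv(k+1),\quad E(\xi-Ke)=v(k-d)-\lambda/R.\tag{10}$$
For a constant vector $\omega$, let $z=Z(k)\omega$ and $\lambda=\Lambda(k)\omega$ be the response of (9) to $v=\Phi\omega$ from $z(0)=0$. Put $H(k)=\Phi(k-d)^T\Lambda(k)$.

*Lemma 1: Under the hypotheses of Theorem 1, $R_0$ can be chosen as stated there so that the following holds. For $R\ge R_0$ there is a $T_0$ such that*
$$\sum_{k=s}^{s+T-1}\omega^TH(k)\,\omega\ge2T\qquad\text{for all }s\ge0,\ T\ge T_0,\ |\omega|=1.$$
□

Three propositions are needed first. A *path* up to time $k$ is a choice of $x(0),\dots,x(k)$ and $v(-d),\dots,v(k)$. Its *end* is $(x(k),v(k),\dots,v(k-d))$. With $a(j)=x(j+1)-Ax(j)-Bv(j)$ and $b(j)=Cx(j)+Dv(j)$, its cost is
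$$\mathcal J_k=\sum_{j=-d}^k|v(j)|^2+R\Big[\sum_{j=k-d}^k|v(j)|^2+|x(0)|^2+\sum_{j=0}^{k-1}\big(|a(j)|^2+|b(j)|^2\big)\Big].\tag{11}$$

*Proposition 1: The recursion (5) is well defined for any sequence of Jacobians, and $V_k(\xi)=\xi^TP(k)^{-1}\xi$ is the least cost of a path with end $\xi$. Along the plant trajectory, $c^{-1}I\le P(k)\le c_0I$. If the Jacobians up to time $k$ are changed by at most a sufficiently small $\varrho$, then $K(k)$ changes by at most $c\varrho$, uniformly in $k$.* □

*Proof:* The formula for $V_0$ is immediate. If a path up to time $k$ has end $\xi$, then
$$\mathcal J_{k+1}=\big(\mathcal J_k+R|\mathcal C\xi|^2-R|E\xi|^2\big)+R|a(k)|^2+(1+R)|v(k+1)|^2.\tag{12}$$
The expression in parentheses is positive definite on paths, so the bracket in (5) is positive definite. The new end is $\mathcal A\xi+(a(k),v(k+1),0,\dots,0)$, and it can take any value. For $\Sigma>0$ and a surjective $X$, the minimum of $z^T\Sigma^{-1}z$ subject to $Xz=\xi'$ is $\xi'^T(X\Sigma X^T)^{-1}\xi'$. Applied to (12), this gives (5).

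Every path satisfies
$$x(j+1)=(A-LC)x(j)+(B-LD)v(j)+a(j)+Lb(j).\tag{13}$$
By (A2), it follows that
$$\sum_j|x(j)|^2+\sum_j|v(j)|^2\le c_0\mathcal J_k.\tag{14}$$
Hence $P\le c_0I$. The path that is zero apart from its end shows that $P^{-1}\le cI$.

By (14), changing the Jacobians by at most $\varrho$ changes the cost of every path by at most $c\varrho\mathcal J_k$. The same relative bound holds for the minima. Thus $P^{-1}$, $P$ and $K$ change by $O(\varrho)$. □

*Proposition 2: Let $e=\mathcal C\xi$ and $\varepsilon=S^{-1/2}e$. For all $\xi$ and $v$,*
$$V_{k+1}(F\xi+Jv)\le V_k(\xi)-|\varepsilon|^2-R|E(\xi-Ke)|^2+(1+R)|v|^2.\tag{15}$$
*Moreover, $F$ is uniformly exponentially stable.* □

*Proof:* Put $\xi^+=\xi-Ke$. Since $(P^{-1}+R\mathcal C^T\mathcal C)\xi^+=P^{-1}\xi$, we have $V_k(\xi^+)+R|\mathcal C\xi^+|^2=V_k(\xi)-|\varepsilon|^2$. Extend the optimal path with end $\xi^+$ by taking $a(k)=0$ and $v(k+1)=v$. Then (12) gives (15).

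Let $\mathcal Ly=(Ly,0,\dots,0)$ and $\mathcal A^\circ=\mathcal A-\mathcal L\mathcal C$. By (A2), $\mathcal A^\circ$ is uniformly exponentially stable. Along a solution of $\xi(k+1)=F\xi(k)$ starting at time $s$, (15) shows that $V$ is nonincreasing and that $\sum_{k\ge s}|e(k)|^2\le cV_s$. Since
$$\xi(k+1)=\mathcal A^\circ\xi+(\mathcal L-\mathcal AK)e,$$
we obtain $\sum_{k\ge s}V_k\le cV_s$. Therefore $V_{s+i}\le cV_s/(i+1)$, and $V$ is halved within a fixed number of steps. □

The next proposition is where the depth enters.

*Proposition 3: For the response of (9) from $z(0)=0$,*
$$(Gv)(s)=\sum_{j=0}^sh(s,j)\,\varepsilon(j),\qquad |h(s,j)|\le c_0\rho^{s-j},\tag{16}$$
*where $\rho$ is the decay factor in (A2). If $j-d-1\notin\mathcal T_d(\eta,\delta)$, then also*
$$|h(s,j)|\le\eta+c_0(1+\delta^{-1})R^{-1/2}\qquad(s\ge j).\tag{17}$$
□

*Proof:* Let $y=Gv$, let $x$ be the state of (2), and put $\zeta(k)=(x(k),v(k),\dots,v(k-d))-\xi(k)$. Then
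$$y=\mathcal C\zeta+e,\qquad \zeta(k+1)=\mathcal A^\circ\zeta+(\mathcal AK-\mathcal L)e,\qquad\zeta(0)=0.\tag{18}$$
This defines $h$. Since $I-\mathcal CK=S^{-1}/R$,
$$(\mathcal AK-\mathcal L)e=\mathcal A^\circ P\mathcal C^TS^{-1/2}\varepsilon-R^{-1}\mathcal LS^{-1/2}\varepsilon.$$
The definition of $S$ gives
$$|P^{1/2}\mathcal C^TS^{-1/2}|\le1,\qquad |S^{-1/2}|\le R^{1/2},\qquad |S^{1/2}|\le|\mathcal CP^{1/2}|+R^{-1/2}.$$
Writing $\mathcal A^\circ(s,j)$ for the transition matrix, we conclude that, for $s\ge j$,
$$|h(s,j)|\le q(s,j)+c_0\rho^{s-j}R^{-1/2},\qquad q(s,j)=|\mathcal C(s)\mathcal A^\circ(s,j)P(j)^{1/2}|.$$
As $|\mathcal C(s)\mathcal A^\circ(s,j)|\le c_0\rho^{s-j}$ and $P\le c_0I$, this proves (16).

Now let $t=j-d-1\notin\mathcal T_d(\eta,\delta)$. By (4), every $v'$ supported in $[0,t]$ satisfies
$$\|Gv'\|\le\eta\|v'\|+\delta^{-1}\|G\|\,\|(Gv')_{\le j-1}\|.\tag{19}$$
Take any $\xi$ with $V_j(\xi)\le1$, together with its optimal path. Continue the path by (13), with no terms $a,Lb$ from time $j$ on and with $v=0$ after time $j$. Its output $Cx+Dv$ equals $b(s)$ for $s<j$, and equals $\mathcal C(s)\mathcal A^\circ(s,j)\xi$ for $s\ge j$.

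Let $v'$ be the part of its input on $[0,t]$, which is zero if $t<0$. By (11), $\|v'\|\le1$, while $x(0)$, $a$, $b$ and the input after time $t$ each have norm at most $R^{-1/2}$. The output therefore differs from $Gv'$ by at most $c_0R^{-1/2}$ in $\ell^2$. In particular, $\|(Gv')_{\le j-1}\|\le c_0R^{-1/2}$. By (19), the whole output has norm at most $\eta+c_0(1+\delta^{-1})R^{-1/2}$. This bounds $q(s,j)$ and proves (17). □

*Proof of Lemma 1:* Put $\theta=(\alpha/12)^{1/2}$. With the constants of (16), choose $\ell$ such that $\sum_{i>\ell}c_0\rho^i\le\theta/2$, and put $\eta=\theta/(4(\ell+1))$. Choose $\delta$ such that
$$(\ell+1)\operatorname{dens}\mathcal T_d(\eta,\delta)\,\sup_k|\Psi(k)|^2\le\alpha/2.\tag{20}$$
This is possible under (8). If $d\ge d^*$, we make the density zero, and then $\delta$ does not depend on $\Phi$. Choose $R_0\ge1$ so that the right side of (17) is at most $2\eta$ for $R\ge R_0$.

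Fix such an $R$. Let $v=\Phi\omega$ and $y=\Psi\omega$, and let $\mathcal I$ be an interval of length $T$. All signals in (10) are bounded by Proposition 2. The error terms below are uniform in $\omega$ and in the position of $\mathcal I$. By (10),
$$R|E(\xi-Ke)|^2\ge R|v(k-d)|^2-2\omega^TH(k)\omega.$$
Insert this in (15) and sum over $\mathcal I$. The terms $R|v(k+1)|^2-R|v(k-d)|^2$ telescope, leaving
$$2\sum_{\mathcal I}\omega^TH\omega\ge\sum_{\mathcal I}|\varepsilon|^2-\sum_{\mathcal I}|v|^2-O(1).\tag{21}$$

Call $s$ *regular* if $[s-\ell-d-1,\,s-d-1]$ does not meet $\mathcal T_d(\eta,\delta)$. Put $\theta_i=2\eta$ for $i\le\ell$ and $\theta_i=c_0\rho^i$ for $i>\ell$, so that $\sum_i\theta_i\le\theta$. At a regular time, Proposition 3 and the Cauchy–Schwarz inequality give
$$|y(s)|^2\le\theta\sum_{i=0}^s\theta_i|\varepsilon(s-i)|^2.$$
Since $\sum_i i\theta_i<\infty$, the regular times contribute at most $\theta^2\sum_{\mathcal I}|\varepsilon|^2+O(1)$ to $\sum_{\mathcal I}|y|^2$. By (20), the other times contribute at most $\alpha T/2+o(T)$. By (3), the total is at least $\alpha T-O(1)$. Hence $\sum_{\mathcal I}|\varepsilon|^2\ge6T-o(T)$.

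Also $\sum_{\mathcal I}|v|^2\le T+O(1)$ by (3). The right side of (21) thus exceeds $4T$ for large $T$. □

*Proof of Theorem 1:* Let $z$ now be the error of the nonlinear scheme (6). Suppose that $\sigma\le\varrho$ and that
$$|z(j)|+|\tilde W(j)|\le\varrho\qquad\text{for all }j\le k,\tag{22}$$
where $\varrho$ is small and $\mu\le1$. By (A1) and Proposition 1, $\hat K(k)=K(k)+O(\varrho)$, and the regressor used in (6) is $\Phi(k-d)+O(\varrho)$. Taylor expansion shows that the three equations (9) hold at time $k$, with $v=\Phi\tilde W$, up to errors $O(\varrho(|z|+|\tilde W|)+\sigma)$.

Put $\bar z=z-Z\tilde W$. As $Z$ and $\Lambda$ are bounded,
$$
\begin{aligned}
\tilde W(k+1)&=(I-\mu H)\tilde W+\mu\,O(|\bar z|+\varrho|\tilde W|+\sigma),\\
\bar z(k+1)&=F\bar z+O\big((\varrho+\mu)(|\bar z|+|\tilde W|)+\sigma\big),
\end{aligned}\tag{23}
$$
with constants independent of $k,\varrho,\mu$.

Let $\Pi$ be the transition matrix of $I-\mu H$. Lemma 1 gives $|\Pi(s+T_0,s)|^2\le1-4\mu T_0+O(\mu^2)$. For small $\mu$, therefore, $|\Pi(s+i,s)|\le2e^{-3\mu i/2}$. Proposition 2 gives $|F(s+i,s)|\le c\rho_1^i$ for some $\rho_1<1$. The norms
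$$|\omega|'_k=\sup_{i\ge0}e^{3\mu i/2}|\Pi(k+i,k)\omega|,\qquad |z|''_k=\sup_{i\ge0}\rho_1^{-i}|F(k+i,k)z|$$
are equivalent to the Euclidean norm, uniformly in $k$ and $\mu$. For $\kappa\ge1$, put $Y(k)=\max\{|\tilde W(k)|'_k,\ \kappa|\bar z(k)|''_k\}$. By (23), there is a fixed $c_1$ such that
$$
\begin{aligned}
|\tilde W(k+1)|'_{k+1}&\le\big[e^{-3\mu/2}+c_1\mu(\kappa^{-1}+\varrho)\big]Y(k)+c_1\mu\sigma,\\
\kappa|\bar z(k+1)|''_{k+1}&\le\big[\rho_1+c_1(\varrho+\mu)(1+\kappa)\big]Y(k)+c_1\kappa\sigma.
\end{aligned}
$$
Choose $\kappa$ large, and then $\varrho$ and $\mu_0$ small, so that for $\mu\le\mu_0$ the first bracket is at most $e^{-\mu}$ and the second is at most $\rho_2=(1+\rho_1)/2\le e^{-\mu}$. With $c_2=\max\{2c_1,\ c_1\kappa/(1-\rho_2)\}$, the bound
$$Y(k)\le e^{-\mu k}Y(0)+c_2\sigma$$
then passes from $k$ to $k+1$. If $\varrho_0$ is small enough, this bound also implies (22) at time $k+1$. Induction proves (7). □

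*Remark 2:* For a given $\alpha$, the proof uses only one value of $\eta$, which does not depend on $d$. The set $\mathcal T_d(\eta,\eta/2)$ is empty once $c_0\rho^d<\eta/2$. Hence a depth of order $\log(2+1/\alpha)$ gives (7) under (A1) and (A2), even if $d^*=\infty$. The critical depth is the one that serves all levels of excitation.

## IV. Parameter Update Below the Critical Depth

We now consider general update laws, linearized about constant true weights and without disturbances. A *rule of depth $d$* has the form
$$\tilde W(k+1)=\tilde W(k)-\mu\sum_{j=k-d}^k\Phi(j)^T\sum_{i=0}^k\Gamma(k,j,i)\,y(i),\qquad y=G(\Phi\tilde W),\tag{24}$$
where $|\Gamma(k,j,i)|\le c\rho^{k-i}$. The filter $\Gamma$ may depend on $\alpha$ and on the entire sequences $A,B,C,D$, but not on $\Phi$ or $\mu$. Thus errors may be remembered indefinitely, while regressors are kept for $d$ steps.

Truncated back propagation through a stable model or observer linearizes to this form. So does (6). Indeed, $\lambda(k)$ is a bounded combination of $e(k-d),\dots,e(k)$, and (18) can be rewritten as the stable filter
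$$e=y-\mathcal C\zeta,\qquad \zeta(k+1)=F\zeta+(\mathcal AK-\mathcal L)y.$$

*Theorem 2: Let $A,B,C,D$ be bounded, let (A2) hold, and suppose that some regressor is $\alpha_0$-informative. Consider (24) with a single weight and $\tilde W(0)\ne0$.*

*1) If $d\ge d^*$, then for every $\alpha>0$ there is a rule of depth $d$ with the following property. For every $\alpha$-informative regressor and all small $\mu$, we have $|\tilde W(s+T)|\le e^{-\mu T}|\tilde W(s)|$ for all $s$ and all large $T$.*

*2) If $d<d^*$, there is an $\alpha>0$ with the following property. For every rule of depth $d$ and every $\gamma>0$, some $\alpha$-informative regressor gives, for all small $\mu$, $|\tilde W(s+T)|\ge e^{-\gamma\mu T}|\tilde W(s)|$ on arbitrarily long intervals.*

*3) If $d<d^*$ and $A,B,C,D,L$ have a common period, then $\alpha$ and $M$ can be fixed so that the following holds. For every rule of depth $d$ there is a regressor satisfying (3) and $|\Phi|\le1$ such that, for all small $\mu$ and all $k$,*
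$$|\tilde W(k)|\ge e^{-c\mu-c\mu^2k}|\tilde W(0)|.$$
□

*Remark 3:* Every bounded regressor is realized by a model with the given $A,B,C,D$. It suffices to freeze the network at its true weights and add $(W-W^*)\Phi(k)$ to its output, with a new weight $W$ and with $\Phi(k)$ as an auxiliary input.

*Remark 4:* The converse concerns rates of first order in $\mu$, and does not exclude slower convergence. In part 2, the window and the peak of the regressor may depend on the rule and on $\gamma$. This is consistent with the last assertion of Theorem 1.

For a given rule, let $H(k)$ be the double sum in (24) with $y$ replaced by $\Psi$. For (6), this agrees with the earlier definition. Define a bounded operator $\mathcal K$ by
$$(\mathcal Ky)(j)=\sum_{k=j}^{j+d}\sum_{i=0}^k\Gamma(k,j,i)\,y(i).$$
Since $(\mathcal Ky)_{\le t}$ depends only on $y_{\le t+d}$, every $v$ supported in $[0,t]$ satisfies
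$$|\langle v,\mathcal KGv\rangle|\le\|\mathcal K\|\,\|v\|\,\|(Gv)_{\le t+d}\|.\tag{25}$$
The kernels decay exponentially, so on every interval $\mathcal I$,
$$\sum_{\mathcal I}H=\langle\Phi_{\mathcal I},\mathcal KG\Phi_{\mathcal I}\rangle+O(\sup|\Phi|^2),\qquad \sum_{\mathcal I}|\Psi|^2=\|G\Phi_{\mathcal I}\|^2+O(\sup|\Phi|^2).\tag{26}$$

*Proposition 4: For a single weight, a bounded regressor and small $\mu$, uniformly in $s$ and $T$,*
$$\log\frac{|\tilde W(s+T)|}{|\tilde W(s)|}=-\mu\sum_{k=s}^{s+T-1}H(k)+O(\mu^2T).$$
□

*Proof:* Write (24) as $\tilde W(k+1)=\tilde W(k)-\mu\sum_{i\le k}H(k,i)\tilde W(i)$. Here $|H(k,i)|\le c\rho^{k-i}$ and $\sum_iH(k,i)=H(k)$. Put $c'=c/(1-\sqrt\rho)$, and take $\mu$ so small that $1-c'\mu\ge\sqrt\rho$.

Suppose that all ratios $\tilde W(j+1)/\tilde W(j)$ with $j<k$ lie within $c'\mu$ of one. Then $|\tilde W(i)/\tilde W(k)|\le\rho^{-(k-i)/2}$, so the next ratio also lies within $c'\mu$ of one. This therefore holds at all times. Telescoping gives
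$$|\tilde W(i)/\tilde W(k)-1|\le c'\mu(k-i)\rho^{-(k-i)/2}.$$
Hence $\tilde W(k+1)/\tilde W(k)=1-\mu H(k)+O(\mu^2)$. Take logarithms and sum. □

In the periodic case, extend $G$ to all integer times. A *hidden pulse* is a $v\in\ell^2(-\infty,t]$ with $(Gv)_{\le t+d}=0$ and $Gv\ne0$.

*Proposition 5: In the periodic case, $d<d^*$ if and only if a hidden pulse exists. It can then be chosen to decay exponentially into the past.* □

*Proof:* Given a hidden pulse of norm one, shift it by multiples of the period, restrict it to $k\ge0$, and normalize. This shows that, for every $\delta$, the set $\mathcal T_d(\|Gv\|/2,\delta)$ contains the tail of an arithmetic progression. Hence $d<d^*$.

Conversely, if $d<d^*$, there are solutions of (4) with $\eta$ fixed and $\delta\to0$. After shifting by periods and passing to a subsequence, they have the same $t$ and converge weakly to some $v$. Then $(Gv)_{\le t+d}=0$. The outputs after time $t$ depend only on the state $x(t+1)\in\mathbb R^n$, so they converge in norm. Thus $\|Gv\|\ge\eta$.

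For the decay, consider the states at time $j$ that can be reached by an $\ell^2$ input with zero output before $j$. They form a finite-dimensional space. The input of least norm is linear in the state, so its norm is at most $c|x(j)|$, with $c$ uniform by periodicity.

Replace $v$ by the input of least norm for $x(t+1)$. This leaves $Gv$ unchanged. For each $j\le t+1$, the restriction $v_{<j}$ then has least norm for $x(j)$. Consequently $X_j=\sum_{i\le j}|x(i)|^2$ satisfies
$$X_j\le c\|v_{<j}\|^2\le c'|x(j)|^2=c'(X_j-X_{j-1}).$$
So $X_j$, and with it $\|v_{<j}\|$, decays exponentially as $j\to-\infty$. □

*Proof of Theorem 2:* Part 1 follows from Proposition 4 and Lemma 1, whose proof uses (A1) only through boundedness.

For part 2, fix $\eta$ such that $\mathcal T_d(\eta,\delta)$ has positive density for every $\delta$. Put $\alpha=\frac19\min\{\eta^2/4,\alpha_0\}$. Given the rule and $\gamma$, choose $\delta\le\eta/4$ such that
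$$2\delta\|\mathcal K\|+5\delta\|\mathcal KG\|<\gamma/2.$$
Write $\mathcal T=\mathcal T_d(\eta,\delta)$ and $\beta=\operatorname{dens}\mathcal T$.

We first shorten the inputs in (4). For $t\in\mathcal T$, multiply such an input by the cutoff that is zero up to $t-\ell$, one from $t$ on, and linear in between. The commutator of this cutoff with $G$ has norm at most $c_0/\ell$, which is at most $\delta$ for a suitable $\ell$. We obtain $v^t$ supported in $(t-\ell,t]$ with $\|(Gv^t)_{\le t+d}\|\le2\delta$ and, using (25),
$$\|v^t\|\le1,\qquad \|Gv^t\|\ge\eta-2\delta\ge\eta/2,\qquad |\langle v^t,\mathcal KGv^t\rangle|\le2\delta\|\mathcal K\|.\tag{27}$$

Next, divide time into blocks of a large length $M$. Call a block *rich* if it contains at least $3\beta M/4$ points of $\mathcal T$. For large $M$, a rich block $\mathcal I$ contains the supports of $N=\lceil\beta M/2\rceil$ of the $v^t$. On this block, put
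$$\Phi_{\mathcal I}=(M/N)^{1/2}\sum_t\pm v^t.$$
At most $\ell$ terms overlap at any time, so the peak is bounded independently of $M$.

Choose the signs independently and uniformly at random. For a bounded operator $X$, the quantity $\langle\Phi_{\mathcal I},X\Phi_{\mathcal I}\rangle$ is a quadratic form in the signs. Its $N\times N$ matrix has norm at most $2\ell\|X\|/\beta$. Its mean is $(M/N)\sum_t\langle v^t,Xv^t\rangle$. Its variance is at most twice the squared Frobenius norm of the matrix, and so is $O(M)$. Apply Chebyshev's inequality with $X=I$, $G^TG$ and $\mathcal KG$. By (27), some choice of signs gives simultaneously
$$
\begin{gathered}
\|\Phi_{\mathcal I}\|^2\le M+o(M),\qquad \|G\Phi_{\mathcal I}\|^2\ge9\alpha M-o(M),\\
\langle\Phi_{\mathcal I},\mathcal KG\Phi_{\mathcal I}\rangle\le2\delta\|\mathcal K\|M+o(M).
\end{gathered}
$$
On the other blocks, let $\Phi$ be a fixed column of the given $\alpha_0$-informative regressor. The first two bounds still hold, and the third holds with $\|\mathcal KG\|$ in place of $2\delta\|\mathcal K\|$.

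An interval of length $2M$ contains a full block and meets at most three. By (26), $\Phi/2$ is therefore $\alpha$-informative for large $M$.

It remains to find long intervals that consist mostly of rich blocks. For large $M$, each block contains at most $(1+\delta)\beta M$ points of $\mathcal T$. Since the density is an infimum, for every $i$ some $i+1$ consecutive blocks contain at least $\beta iM$ points. If a fraction $\pi$ of these blocks are not rich, then
$$i\le(i+1)(1+\delta-\pi/4).$$
Thus $\pi\le5\delta$ for large $i$. By (26), for a fixed large $M$, the mean of $H$ over these blocks is at most $\gamma/2$. This remains true when $\Phi$ is halved. Proposition 4 completes part 2.

For part 3, take an exponentially decaying hidden pulse $v$ with $t\ge0$, and a time $t_0$ with $(Gv)(t_0)\ne0$. For $i\ge1$, let $v^i$ be its shift by $i\tau$, restricted to $k\ge0$. Put $\Phi=\sum_i\pm v^i$.

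If $\tau$ is a large multiple of the period, exponential decay gives $|\Psi(t_0+i\tau)|\ge|(Gv)(t_0)|/2$ for all $i$ and all signs. After a fixed scaling, $|\Phi|\le1$ and (3) holds, with $\alpha$ and $M$ independent of the signs.

By (25), $\langle v^i,\mathcal KGv^i\rangle=O(\rho^{i\tau})$, which is summable. Choose each sign in turn so that the cross terms of this quadratic form between $v^i$ and the earlier pulses have a nonpositive sum. The form is then bounded above on all partial sums. Finally, $\Phi_{<k}$ differs from the sum of the first $\lfloor k/\tau\rfloor$ pulses by a sequence of bounded $\ell^1$ norm. So (26) gives $\sum_{j<k}H(j)\le c$, and Proposition 4 applies. □

## V. Calculation of the Critical Depth

Let $\Theta_N(k)$ be the observability matrix with block rows $C(k+i)A(k+i-1)\cdots A(k)$, $0\le i<N$. For constant matrices with scalar $v$ and $y$, define the *zero polynomial*
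$$b(z)=\det\begin{bmatrix}zI-A&-B\\C&D\end{bmatrix}.$$

*Theorem 3: Let (A1) and (A2) hold.*

*1) If $\Theta_N(k)^T\Theta_N(k)\ge cI$ for all $k$, then $d^*\le N$. If this holds with $N=n$, the output is scalar, and $B(k)$ has a uniformly bounded right inverse with range in $\ker D(k)$, then $d^*=n$.*

*2) Let $A,B,C,D$ be constant, with scalar $v$ and $y$ and $b\not\equiv0$. If $b$ has $n_0$ zeros in the closed unit disk, counted with multiplicity, then $d^*=n-n_0$.*

*3) Let $f=A_0x+B_0\varphi+f_0(u)$ and $g=C_0x+D_0\varphi+g_0(u)$, with scalar $\varphi$ and $g$. If the zero polynomial of $(A_0,B_0,C_0,D_0)$ has degree $n-r$ and all its zeros lie in the open unit disk, then $d^*=r$.*

*4) Let $A(k)$ and $C(k)$ be the values of real analytic functions along a dense orbit $\vartheta_0+k\vartheta_1$ of a torus rotation. Then (8) holds with $d=n$, without any observability assumption.* □

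*Remark 5:* The condition on $B$ in part 1 holds when all state equations are learned, as in the recurrent state model of [1]. Part 2 is the counterpart for learning of the equalization threshold in [11], [12]. Part 4 allows the trajectory to pass repeatedly near points where the observability matrix loses rank.

*Proof:* 1) Let $v$ be supported in $[0,t]$. By (2), the vector $(y(t+1),\dots,y(t+N))$ equals $\Theta_N(t+1)x(t+1)$ multiplied by a block unit triangular matrix. This matrix and its inverse are uniformly bounded. So $\|y_{\le t+N}\|\le\delta$ implies $|x(t+1)|\le c\delta$, and then $\|y\|\le c\delta$. Hence $\mathcal T_N(\eta,\delta)$ is empty for small $\delta$.

For the equality, choose a unit vector $x\in\ker\Theta_{n-1}(t+1)$. Take an impulse $v(t)$ of bounded size with $Bv(t)=x$ and $Dv(t)=0$. Its output vanishes through time $t+n-1$, whereas $|y(t+n)|=|\Theta_n(t+1)x|$ is bounded below. For some $\eta$, every $t$ thus belongs to $\mathcal T_{n-1}(\eta,\delta)$ for all $\delta$.

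2) Output injection does not affect unobservable modes, so (A2) forces them to be stable, and $L$ may be taken constant. Then $G$ has transfer function $b/a$, where $a(z)=\det(zI-A+LC)$. Factor $b=b_-b_+$, with $b_-$ carrying the $n_0$ zeros in the closed disk.

A hidden pulse at $t=0$ has a transform $\hat v=\sum_kv(k)z^{-k}$ in the Hardy space $H^2$ of the disk. The transform $\hat y$ of its output contains only powers of $z$ below $-d$. Comparing powers in $b\hat v=a\hat y$ shows that this function is a nonzero polynomial of degree at most $n-d-1$. It is divisible by $b_-$, because $\hat v\in H^2$ can have no pole in the closed disk. Hence $d<n-n_0$.

Conversely, $\hat v=1/b_+$ gives $\hat y=b_-/a$, whose first nonzero sample occurs at time $n-n_0$. This is a hidden pulse for every $d<n-n_0$. Apply Proposition 5.

3) Put $v'=v+(\partial\varphi/\partial x)x$. The derivative here is bounded, since $A$ and $C$ are bounded and $(B_0,D_0)\ne0$. Equation (2) becomes
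$$x(k+1)=A_0x+B_0v'-Ly,\qquad y=C_0x+D_0v'.$$
The linear block has relative degree $r$. If $b_0$ is its first nonzero Markov parameter, then
$$y(k+r)=C_0A_0^rx(k)+b_0v'(k)+\big(\text{a bounded combination of }y(k),\dots,y(k+r-1)\big).$$
Eliminating $v'$ gives a recursion for $x$ driven by $y$, with matrix $A_0-B_0C_0A_0^r/b_0$. Its characteristic polynomial is $z^rb(z)/b_0$, so it is stable. Hence $\|v_{\le t}\|\le c\|y_{\le t+r}\|$, and $\mathcal T_r(\eta,\delta)$ is empty for small $\delta$.

On the other hand, a unit impulse at any time $t$ has zero output before $t+r$ and output $b_0$ at $t+r$. Therefore $d^*\ge r$.

4) Let $n_N$ be the maximal rank of $\Theta_N(\vartheta)$, with $\Theta_0$ empty. By analyticity, this rank is attained on an open set of full measure. The ranks are nondecreasing and at most $n$, so $n_N=n_{N+1}$ for some $N\le n$. The corresponding kernels agree almost everywhere. The identity
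$$\ker\Theta_{N+1}(\vartheta)=\{x:\ C(\vartheta)x=0,\ A(\vartheta)x\in\ker\Theta_N(\vartheta+\vartheta_1)\}$$
carries this agreement to all larger $N$.

Thus $n_N=n_n$ for $N\ge n$. On the open set $\Omega$ where $\Theta_n$ has maximal rank, $\Theta_N$ and $\Theta_n$ consequently have the same kernel. On each compact subset of $\Omega$, we get $|\Theta_Nx|\le c|\Theta_nx|$.

Given $\eta$, choose $N\ge n$ such that $\|(Gv)_{>t+N}\|\le\eta/2$ for all unit $v$ supported in $[0,t]$. Suppose that the phase at time $t+1$ lies in a fixed compact subset of $\Omega$. The triangular relation of part 1 shows that $\|(Gv)_{\le t+n}\|\le\delta$ implies $\|Gv\|\le\eta/2+c\delta$. So $t\notin\mathcal T_n(\eta,\delta)$ for small $\delta$. Take the compact set to be a finite union of boxes of measure close to one. The orbit is equidistributed uniformly in its starting time, and (8) follows. □

*Example:* Consider the plant
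$$x_1(k+1)=\varphi(x(k),u(k),W),\qquad x_{i+1}(k+1)=x_i(k),\qquad y=\sum_{i=1}^nc_ix_i.$$
The zero polynomial of its linear block is $c_1z^{n-1}+\dots+c_n$. Suppose that $c_1\ne0$ and that the zeros lie in the open unit disk.

Then (A2) follows from (A1), with $L(k)=A(k)B_0/c_1$. Indeed, $A(k)-L(k)C_0=A(k)U$ with $U=I-B_0C_0/c_1$, and $UA(k)=UA_0$ is the constant stable matrix of part 3. Hence $d^*=1$. One step of back propagation suffices for every order $n$, even on an unstable or chaotic trajectory, although the network is fed by unmeasured states.

The plant simulated in [1] has $n=2$, $c_1=0$ and $c_2=1$. It is uniformly observable, and part 3 gives $d^*=2$. This is the depth used in that simulation.

## VI. Conclusion

The depth of back propagation needed for local on-line identification is governed by how long a past network error can remain invisible at the output. For a detectable, persistently excited plant in the model class, a filtered scheme converges exponentially at this critical depth whenever it is finite. No shallower rule of the form (24) can guarantee a rate of first order in the step size at every excitation level. The order of the plant, proposed as the depth in [1], is exact for fully learned single-output models that are uniformly observable in $n$ steps. Known structure around the network can reduce the depth to one, independently of the order.
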